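# Optimal Memory–Refresh Tradeoffs for Training Retrieval Models Using a Query Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders for retrieval are trained with a softmax cross-entropy loss over $m$ documents, often with negatives drawn from a cache of stale embeddings. Lindgren, Reddi, Guo and Kumar showed that caching all $m$ embeddings, and refreshing a fraction $\rho$ of them in each of $T$ iterations, drives the squared gradient norm to $O(T^{-1/2}+\rho^{-2}T^{-1})$. For smaller caches their bound has an error floor that is exponential in the inverse temperature. We cache queries instead and stream the documents past them. With any number $c\ge1$ of cached embeddings, and under a subset of their assumptions, we obtain the rate
$$O\big(T^{-1/2}+(\rho T)^{-2}+(c\rho T)^{-2/3}\big),$$
with no floor and no exponential factor. A single cached embedding thus recovers the full-cache guarantee. For $c\le\sqrt T$, the refresh rate needed to match SGD falls to $T^{-1/4}/c$. We prove that this tradeoff is optimal in the worst case, up to logarithmic factors, among all randomized algorithms that refresh the corpus in cyclic order.

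## 1 Introduction

A dual encoder embeds queries and documents in a common space and scores each pair by an inner product. Training it with the cross-entropy loss requires negatives drawn from the model's own softmax distribution over the corpus. Every parameter update changes this distribution, and recomputing it takes a forward pass on every document.

The usual remedy is to store document embeddings and refresh them slowly [11, 21]. Lindgren et al. [13] analyzed this approach. Their main result [13, Theorem 3] bounds the expected squared gradient norm after $T$ iterations by
$$O\Big(\frac1{\sqrt T}+\frac1T\Big(\frac1\rho-1\Big)^2\Big),\tag{1}$$
when all $m$ embeddings are stored and $\rho m$ are refreshed per iteration. Their streaming variant [13, Theorem 5] stores only $c$ embeddings, but its bound gains a term $e^{O(\beta)}/c^2$, where $\beta$ is the inverse temperature. This term does not decrease with training.

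We ask how much refreshing is needed to converge with a cache of a given size.

**Main Contributions:**

- We give an algorithm that converges on the full cross-entropy loss with any cache size $c$. As a function of $T$ and $\rho$, its guarantee is at least as good as (1) even for $c=1$.
- We show that the refresh cost falls in proportion to $1/c$. At $c=\sqrt T$, which is independent of the corpus size, the refresh rate $T^{-1/4}$ of [13] improves to $T^{-3/4}$.
- We prove a lower bound that matches this tradeoff up to logarithmic factors. It counts memory in bits, so it also covers algorithms that quantize, hash or sketch their embeddings.

| Method | Cached embeddings | Document refreshes |
|---|---|---|
| Full document cache [13] | $m$ | $m\epsilon^{-3}$ |
| Streaming cache [13] | $e^{O(\beta)}\epsilon^{-1}$ | $e^{O(\beta)}\epsilon^{-4}$ |
| Minibatch SGD with exact negatives | $c\le\epsilon^{-2}$ | $m\epsilon^{-4}/c$ |
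| **Theorem 3** | any $c\ge1$ | $m(\epsilon^{-1}+\epsilon^{-3}/c)$ |
| **Lower bound (Corollary 6)** | $c\le\epsilon^{-2}/\mathrm{polylog}$ | $\tilde\Omega(m\epsilon^{-3}/c)$ |

Table 1: Cost of reaching gradient norm $O(\epsilon)$ with $O(\epsilon^{-4})$ backward passes. Polynomial factors in $\beta$ and the regularity constants are omitted.

## 2 Background

### 2.1 Dual Encoders

There are $m$ documents $z_j$ and $n$ training queries $q_i$, and query $i$ has a positive document $y_i\in[m]$. The encoders $\phi_Q,\phi_D$ have parameters $\theta\in\mathbb R^p$ and values in $\mathbb R^d$. The logits and softmax probabilities are
$$f_{ij}(\theta)=\beta\,\phi_Q(q_i;\theta)\cdot\phi_D(z_j;\theta),\qquad p_{ij}(\theta)=\frac{e^{f_{ij}(\theta)}}{\sum_{j'}e^{f_{ij'}(\theta)}}.$$
We write $p_i(\theta)$ for the resulting distribution on $[m]$.

### 2.2 The Cost of Training with Cross-Entropy Loss

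The loss is $\mathcal L=\frac1n\sum_i\mathcal L_i$, where $\mathcal L_i=-\log p_{iy_i}$. We start from $\theta_0$ and know a bound $\Delta\ge\mathcal L(\theta_0)-\inf\mathcal L$. We count two kinds of work.

1. A **pair evaluation** is a forward and backward pass on one query and one document.
2. A **refresh** is a forward pass on one document. A **sweep** refreshes $z_1,\dots,z_m$ in order.

The full-cache algorithm of [13] spends $O(T)$ pair evaluations and $\rho T$ sweeps' worth of refreshes in $T$ iterations. Accordingly, a method that uses $T$ pair evaluations and $R$ sweeps has *refresh rate* $\rho=R/T$.

### 2.3 Related Work

The closest work is [13]. Monath et al. reduce the error of a stale cache with a tree index and rejection or Metropolis–Hastings sampling [16], and with a learned corrector [17]. Both methods keep a representation of every document.

Other methods keep state for every training query. SogCLR [23] and SOX [20] track each partition function, with constants that are exponential in $\beta$ for this loss. EMC² [22] runs one Markov chain per query and, for smooth scores and fixed batch size, converges at rate $O(n^2m^2e^{6\beta}/\sqrt T)$ up to polynomial factors in $\beta$. For embeddings of norm at most one, rejection sampling from the uniform distribution gives an exact negative in at most $e^{2\beta}$ expected trials. That is preferable to sweeping when $\beta$ is small. Our results concern larger $\beta$. For the 8.8 million passages used in [13], $e^{2\beta}$ exceeds $m$ once $\beta\ge8$.

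Our algorithm uses several known ideas. Reusing a softmax distribution inside a small ball is due to Carmon et al. [7], and Asi et al. [3] correct it by rejection sampling. Both treat one convex objective and keep all $m$ weights. Gradient caching [10] saves memory by making two passes over a batch. Our gradient estimator is a nested form [24] of SARAH and SPIDER [18, 9]. What we add is a schedule under which the number of queries is $O(\epsilon^{-3})$, the number of pair evaluations is $O(\epsilon^{-4})$, and each sweep serves many queries.

The lower bound uses a chain with a soft projection, following [6, 2]. Its hidden correlated pairs resemble the light bulb problem [19]. Its information argument draws on direct sums [4] and on strong data processing in communication complexity [5, 12]. Memory lower bounds are known for detecting correlations [8] and for convex optimization [14, 15]. We know of no earlier memory–refresh lower bound for softmax training.

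## 3 Query Cache

A document cache must hold the whole corpus because it does not know which query comes next. But the algorithm draws the training queries itself, so it can draw them early, store their embeddings, and discard each document after scoring it. We use three standard facts.

**Fact 1.**

*(a) If $J\sim p_i(\theta)$, then $\nabla\mathcal L_i(\theta)=\mathbb E[\nabla f_{iJ}(\theta)]-\nabla f_{iy_i}(\theta)$.*

*(b) Given $\theta$ and $c$ queries, two sweeps produce any prescribed number of independent samples from $p_i(\theta)$ for each of these queries. Apart from the output, this takes $c+O(1)$ embeddings and $O(c)$ scalars of memory.*

*(c) Suppose $|f_{ij}(\theta)-f_{ij}(\bar\theta)|\le\frac12$ for all $j$. Draw $J\sim p_i(\bar\theta)$ and accept it with probability $\exp(f_{iJ}(\theta)-f_{iJ}(\bar\theta)-\frac12)\in[e^{-1},1]$. Given acceptance, $J\sim p_i(\theta)$.*

In (b), the first sweep computes the $c$ partition functions. The second draws the multiplicity of each document from its binomial law given the earlier multiplicities. The samples can be used as they appear, or stored and shuffled into an i.i.d. sequence.

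Sweeps are now paid for per query, while additional negatives for the same query cost no sweeps. This suggests variance reduction across queries. However, individual logits need not be smooth, so the noise from sampled negatives does not cancel in gradient differences. It accumulates along a recursion, and we therefore keep the recursion short by using three time scales.

Let $G$ and $S$ be the constants of Section 3.1, and let $\epsilon$ be the target accuracy. Set $A=200$ and define:

- $N=\lceil4S\Delta/\epsilon^2\rceil$, the number of steps;
- $u$, the least power of two with $u^2\ge G/\epsilon$;
- $k=Au^2$, the number of negatives per request;
- $w$, the window length, the largest power of two not exceeding $\max\{1,\min\{c/u^2,\ S/(G\epsilon)\}\}$.

A *request* $(i,r)$ asks for
$$g_i(\theta_r)=\frac1k\sum_{a=1}^k\nabla f_{iJ_a}(\theta_r)-\nabla f_{iy_i}(\theta_r),\qquad J_a\sim p_i(\theta_r).\tag{2}$$
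Each request uses its own randomness. Step $t$ has a batch $B_t$ of independent uniform queries. Its size is $Au^4$ if $u^2\mid t$, is $Au^3$ if $u\mid t$ but $u^2\nmid t$, and is $Au^2$ otherwise. Let $t^-$ be the largest multiple of $u$ smaller than $t$. The gradient estimate is
$$v_t=\begin{cases}\dfrac1{|B_t|}\displaystyle\sum_{i\in B_t}g_i(\theta_t)&\text{if }u^2\mid t,\\[3mm] v_{t^-}+\dfrac1{|B_t|}\displaystyle\sum_{i\in B_t}\big(g_i(\theta_t)-g_i(\theta_{t^-})\big)&\text{otherwise.}\end{cases}\tag{3}$$

---
**Algorithm 1** Query-Cache Gradient Descent

Input: accuracy $\epsilon$, cache size $c$, initial point $\theta_0$.

For $t=0,\dots,N-1$:

1. If $w\mid t$:
   - Draw the batches of all steps $t'$ with $t<t'<\min\{t+w,N\}$. For each of their requests $(i,r)$, store $8k$ proposals from $p_i(\theta_{\min\{r,t\}})$ together with their logits. Use Fact 1(b) on $c$ requests at a time.
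   - Draw $B_t$ in groups of $c$, and serve its requests directly by Fact 1(b).
2. If $w\nmid t$, serve each request by applying Fact 1(c) to its stored proposals. Use the first $k$ accepted ones, and replace any missing summands in (2) by zero.
3. Compute $v_t$ by (3). Set $\lambda_t=\epsilon/\max\{\epsilon,\|v_t\|\}$ and $\theta_{t+1}=\theta_t-\frac{\lambda_t}{2S}v_t$.

Output $\hat\theta=\theta_t$, where $t<N$ is chosen with probability proportional to $\lambda_t$.

---

### 3.1 Theoretical Results

We make two assumptions.

**Assumption 1.** *The logits are differentiable, and $\|\nabla f_{ij}(\theta)\|\le G$ for all $i,j,\theta$.*

**Assumption 2.** *Each $\nabla\mathcal L_i$ is $S$-Lipschitz.*

These are condition A3, with $G=\beta M$, and Assumption 2 of [13]. We do not need their further conditions that the encoders be Lipschitz (A1) and bounded (A2). We first bound the error of the gradient estimate.

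**Theorem 2.** *Under Assumptions 1 and 2, for every $c\ge1$ and $0<\epsilon\le G$, every step of Algorithm 1 satisfies*
$$\mathbb E\|v_t-\nabla\mathcal L(\theta_t)\|^4\le\epsilon^4.$$

The cache size does not appear in this bound. It affects only the cost, as our main upper bound shows.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $c\ge1$ and $0<\epsilon\le\min\{G,S\Delta/G\}$. Then Algorithm 1 satisfies $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le10\epsilon^2$. It always uses*
$$O\Big(\frac{G^2S\Delta}{\epsilon^4}\Big)\text{ pair evaluations}\quad\text{and}\quad O\Big(1+\frac{G\Delta}{\epsilon}+\frac{GS\Delta}{c\,\epsilon^3}\Big)\text{ sweeps}.$$
*It stores $c+O(1)$ embeddings, $O(1)$ vectors in $\mathbb R^p$, and $O(cG/\epsilon)$ scalars. If $c\le G/\epsilon$, then $O(c)$ scalars suffice. All implied constants are absolute.*

In the notation of (1), this reads as follows.

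**Corollary 4.** *Fix $G,S,\Delta$. For all $T,c\ge1$ and $\rho\in(0,1]$, using a cache of size $c$, at most $T$ pair evaluations and at most $\rho T$ sweeps, one can attain*
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=O\Big(\frac1{\sqrt T}+\frac1{(\rho T)^2}+\frac1{(c\rho T)^{2/3}}\Big).$$

By the weighted AM–GM inequality,
$$(\rho T)^{-2/3}=(T^{-1/2})^{2/3}(\rho^{-2}T^{-1})^{1/3}\le T^{-1/2}+\rho^{-2}T^{-1}.$$
So $c=1$ already gives the order of (1) for every $\rho$. For $c\le\sqrt T$, the rate $T^{-1/2}$ is attained at $\rho=T^{-1/4}/c$.

### 3.2 Computational Discussion

The number of stored values does not depend on $m$ or $n$. The only large collection of scalars is the list of proposals, which is prepared once per window and need not be kept on the accelerator. Activations are needed for one pair at a time.

Scoring also becomes cheaper. For fixed $G,S,\Delta$, there are $O(\epsilon^{-3})$ requests, so the sweeps compute $O(m\epsilon^{-3})$ inner products. Brute-force sampling from a full document cache at every SGD iteration computes order $m\epsilon^{-4}$ of them.

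## 4 A Lower Bound for Streaming Caches

One might hope to do better by compressing the cache or by storing other statistics. We now show that, in the worst case, this can gain only logarithmic factors.

An *$(s,T,R)$ streaming algorithm* has a state of $s$ bits and free access to a random string. It knows $\beta$ and the labels $y_i$, and it accesses the encoders as black boxes. Based on its state and the random string, it repeatedly takes one of three actions:

- refresh the next document in the cyclic order $1,\dots,m,1,\dots$, at a parameter value of its choice;
- evaluate any pair $(i,j)$ at any $\theta$, receiving both embeddings and both full Jacobians;
- output a point and stop.

The next state is an arbitrary function of the old state, the answer and the random string. Whatever the answers are, the algorithm makes at most $T$ pair evaluations and $Rm$ refreshes. Its computation is unrestricted.

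**Theorem 5.** *There is an absolute constant $C$ such that the following holds. Let $K,d,m,T$ be positive integers and $D\ge1$, with*
$$m\ge C(T+K^3d)^2,\qquad\min\{K^2,d\}\ge C\log m.$$
*Consider any $(s,T,R)$ streaming algorithm whose output has norm at most $D$, and suppose that*
$$(R+K)\,s\le\frac{K^3d}{C\log m}.\tag{4}$$
*Then there is an instance on which its output satisfies $\|\nabla\mathcal L(\hat\theta)\|\ge1/(20K)$ with probability at least $1/2$.*

*The instance has $m$ documents, $K^2$ queries, $K^3$ parameters, embedding dimension $d+2$, and $\theta_0=0$. It satisfies Assumptions 1 and 2 with $G,S,\Delta\le C\log^4m$. Its encoders are $1$-Lipschitz and have norm at most one, and $\beta=O(\sqrt{d\log m}+\log^2m+D)$.*

The instance therefore satisfies every assumption of [13]. It has $K$ levels, which must be solved in order. At each level, each of the $K^2$ queries may or may not be weakly correlated with some document, and these facts determine the descent direction. Detecting them requires carrying about $K^2d/\log m$ bits about the queries past a typical document. The document encoder does not depend on $\theta$, so the cost is due to limited memory alone.

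The two bounds meet when the cache is at least as large as one parameter vector. Below, tildes hide powers of $\log K$.

**Corollary 6.** *Consider the class of instances and algorithms in Theorem 5, with $m\le K^{O(1)}$ and $D=K^2$, and put $\epsilon=1/(200K)$. Suppose $K^3/d\le c\le K^2/\mathrm{polylog}\,K$. With budgets of $\tilde O(cd)$ bits and $\tilde O(\epsilon^{-4})$ pair evaluations, the number of sweeps necessary and sufficient to guarantee $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le11\epsilon^2$ is $\tilde\Theta(\epsilon^{-3}/c)$.*

Taking $d=K^3$ covers every cache size from $1$ to $\sqrt T/\mathrm{polylog}\,T$. Throughout this range, the optimal worst-case refresh rate is $\tilde\Theta(T^{-1/4}/c)$.

## 5 Conclusion

Caching queries removes the need to choose between storing the whole corpus and accepting an error floor. It gives a tradeoff between memory and refresh rate that improves on the full-cache guarantee and is nearly optimal among streaming algorithms.

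The lower bound uses a large corpus, a large inverse temperature and a fixed refresh order. It establishes the third term of Corollary 4, and we do not claim optimality of the other two. Extending it to arbitrary refresh orders remains open. We have not tuned the constants or run experiments.

# Appendix

## 6 Proof of Theorem 2

We begin with a standard moment bound.

**Lemma 7.** *Let $Z_1,Z_2,\dots$ be finitely many martingale differences in $\mathbb R^p$, with deterministic bounds $\|Z_l\|\le\sigma_l$. Then $\mathbb E\|\sum_lZ_l\|^4\le3(\sum_l\sigma_l^2)^2$.*

*Proof.* Let $H$ be the sum of the terms before $Z_l$, and let $V=\sum_{l'<l}\sigma_{l'}^2$. We have $0\le\|H+Z_l\|^2\le\|H\|^2+\sigma_l^2+2H\cdot Z_l$. Squaring and taking expectations gives
$$\mathbb E\|H+Z_l\|^4\le\mathbb E\|H\|^4+6\sigma_l^2\,\mathbb E\|H\|^2+\sigma_l^4.$$
Since $\mathbb E\|H\|^2\le V$, induction bounds the right side by $3(V+\sigma_l^2)^2$. $\square$

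*Proof of Theorem 2.* Each update has length at most $\epsilon/(2S)$. Between the point at which a proposal is drawn and the point at which it is tested, every logit therefore changes by at most $G(w-1)\epsilon/(2S)\le\frac12$. So Fact 1(c) applies.

The batch and proposals of step $t$ may be drawn early, but no earlier update uses them. Conditionally on all randomness belonging to earlier steps, $B_t$ is still uniform. Given $B_t$, its proposal lists are independent and have their stated laws.

Extend each list to an infinite one. Let $g^\circ$ be (2) computed from its first $k$ accepted proposals, which are exact independent samples. For a request served directly, let $g^\circ=g$. By Hoeffding's inequality, fewer than $k$ of $8k$ proposals are accepted with probability at most
$$\exp\big(-16k(e^{-1}-\tfrac18)^2\big)\le e^{-4k/5}.$$
Hence $\|g-g^\circ\|_{L^4}\le Ge^{-k/5}$.

Unroll (3) back to the last multiple of $u^2$. This involves one step with batch size $Au^4$, fewer than $u$ steps with batch size $Au^3$, and at most one step with batch size $Au^2$. Replace every $g$ in this expression by $g^\circ$, keeping the actual iterates. Since $G\le u^2\epsilon$, the change in $L^4$ is at most
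$$2(u+1)Ge^{-k/5}\le4u^3e^{-40u^2}\epsilon\le\epsilon/2.$$

After the replacement, $v_t-\nabla\mathcal L(\theta_t)$ is a sum of martingale differences. Within each step, we reveal first the queries and then the accepted negatives. We bound $\sum_l\sigma_l^2$ in three parts.

- At the multiple of $u^2$, each centered query term has norm at most $4G/(Au^4)$. These terms contribute $16G^2/(Au^4)\le16\epsilon^2/A$.
- At any other step $r$, we have $\|\theta_r-\theta_{r^-}\|\le u\epsilon/(2S)$. By Assumption 2, each centered query term has norm at most $u\epsilon/|B_r|$. These terms contribute at most $u^2\epsilon^2\big(\frac u{Au^3}+\frac1{Au^2}\big)=2\epsilon^2/A$.
- Step $r$ has at most $2k|B_r|$ centered terms from negatives, each of norm at most $2G/(k|B_r|)$. Over all the steps involved, these contribute at most $\frac{8G^2}k\cdot\frac3{Au^2}\le24\epsilon^2/A^2$.

The total is below $\epsilon^2/10$. By Lemma 7, the martingale has $L^4$ norm at most $(3/100)^{1/4}\epsilon<\epsilon/2$. The triangle inequality completes the proof. $\square$

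## 7 Proof of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Write $\nabla_t=\nabla\mathcal L(\theta_t)$ and $e_t=v_t-\nabla_t$. Smoothness, the bound $\lambda_t\le1$, and the identity $2\nabla_t\cdot v_t=\|\nabla_t\|^2+\|v_t\|^2-\|e_t\|^2$ give
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\lambda_t}{4S}\Big(\|\nabla_t\|^2+\tfrac12\|v_t\|^2-\|e_t\|^2\Big).$$
Summing over $t$ and using $4S\Delta\le N\epsilon^2$, we get
$$\sum_t\lambda_t\Big(\|\nabla_t\|^2+\tfrac12\|v_t\|^2\Big)\le N\epsilon^2Z,\qquad Z=1+\frac1{N\epsilon^2}\sum_t\|e_t\|^2.\tag{5}$$

The definition of $\lambda_t$ implies $1/\lambda_t\le1+\lambda_t\|v_t\|^2/\epsilon^2$. So (5) gives $\sum_t1/\lambda_t\le N(1+2Z)$, and Cauchy–Schwarz gives $\sum_t\lambda_t\ge N/(1+2Z)$. By Theorem 2, $\|Z\|_{L^2}\le2$. Therefore
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=\mathbb E\,\frac{\sum_t\lambda_t\|\nabla_t\|^2}{\sum_t\lambda_t}\le\epsilon^2\,\mathbb E[Z(1+2Z)]\le10\epsilon^2.$$

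*Work.* The hypothesis on $\epsilon$ gives $u^2\le4G/\epsilon\le N$. The total number of requests is thus
$$Q\le2A\big(u^4\lceil N/u^2\rceil+u^3\lceil N/u\rceil+u^2N\big)=O(Nu^2).$$
Each request takes $O(k)$ pair evaluations, including the one that embeds its query. The total is $O(Nu^4)=O(G^2S\Delta/\epsilon^4)$.

Consider the window that starts at step $t$. Any of its requests $(i,r)$ with $r<t$ has $r=t^-$. So all its sweeps are made at $\theta_t$ or $\theta_{t^-}$, and a window with $Q'$ requests takes $O(1+Q'/c)$ sweeps. The total is $O(1+N/w+Q/c)$. Since $w\ge\frac12\min\{c/u^2,S/(G\epsilon)\}$, this is the claimed bound.

*Memory.* Both $u$ and $w$ are powers of two. Hence, for $a\in\{1,u,u^2\}$, a window contains at most $w/a$ multiples of $a$ after its first step. These steps make $O(wu^2)$ requests. If $w\ge2$, then $wu^2\le c$, so the lists hold $O(ck)=O(cG/\epsilon)$ scalars. If $c\le G/\epsilon$, then $w=1$ and there are no lists.

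The first step of a window is processed in groups of $c$, and its gradients are accumulated as they appear. The algorithm otherwise keeps $\theta_t$, $\theta_{t^-}$, $v_t$, $v_{t^-}$ and a candidate output, which it maintains by weighted reservoir sampling. $\square$

*Proof of Corollary 4.* Let $\epsilon^2$ be a large multiple, depending on $G,S,\Delta$, of the claimed rate. If $\epsilon\le\min\{G,S\Delta/G\}$, then Theorem 3 meets both budgets. Otherwise $\epsilon$ is bounded below by a constant, and we output $\theta_0$, whose gradient has norm at most $2G$. $\square$

## 8 Proof of Theorem 5

Logarithms and information are in natural units. Implied constants are absolute and do not depend on $C$, which is taken sufficiently large.

### 8.1 The Random Instance

Set
$$n=K^2,\quad\Lambda=\log m,\quad W=\lfloor\sqrt{m-2}\rfloor,\quad\gamma=\sqrt{512\Lambda/d}\le\tfrac12,\quad\mu=600\Lambda^2.$$
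Documents $1,\dots,W^2$ are *ordinary*, and document $W^2+1$ is *blank*. The remaining documents are identical *positives*, and $y_i=m$ for every $i$.

**Codes.** Each ordinary document has an independent uniform code $X_j\in\{\pm1\}^d$. For each level $\ell\in[K]$ and query $i\in[n]$, independently draw a fair bit $b_{\ell i}$ and a uniform index $J_{\ell i}\in[W^2]$. Then draw a code $Y_{\ell i}\in\{\pm1\}^d$ as follows.

- If $b_{\ell i}=0$, the code is uniform and independent of everything else.
- If $b_{\ell i}=1$, each coordinate independently agrees with that of $X_{J_{\ell i}}$ with probability $(1+\gamma)/2$. We then call $J_{\ell i}$ a *match*.

Put $\xi_{\ell ij}=Y_{\ell i}\cdot X_j/(\gamma d)$.

**Gates.** Write $\theta=(x_1,\dots,x_K)$ with $x_\ell\in\mathbb R^n$. Let $r(x)=\sqrt{1+\|x\|^2}$ and $\pi(x)=\nabla r(x)=x/r(x)$. Define the unit vector $\nu_\ell=(2b_{\ell i}-1)_{i\le n}/K$ and the progress $\tau_\ell=\nu_\ell\cdot\pi(x_\ell)\in(-1,1)$.

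For $q=1,\dots,4$, let $\Gamma_q$ be a $C^\infty$ function with $0\le\Gamma_q'\le20$ that equals $0$ on $(-\infty,q/10]$ and $1$ on $[(q+1)/10,\infty)$. Set
$$P_\ell=\prod_{\ell'<\ell}\Gamma_4(\tau_{\ell'}),\qquad a_\ell=(1-\Gamma_2(\tau_\ell))\prod_{\ell'<\ell}\Gamma_3(\tau_{\ell'}),\qquad h_{\ell i}=-2P_\ell\,(1-\Gamma_1(\tau_\ell))\,\pi_i(x_\ell).$$
The thresholds imply three properties.

- At each $\theta$, at most one level has $a_\ell>0$. We call it *active*.
- Wherever $a_\ell\in\{0,1\}$, all derivatives of $a_\ell$ vanish.
- If $h_{\ell i}\ne0$, then $a_\ell=1$. So $h_{\ell i}$ vanishes near any point with $a_\ell<1$.

**Logits.** Turning on a gate raises the loss of every query that has a match. We introduce a function $\Psi$ that cancels this effect in expectation. Let $\varsigma$ be the logistic function, and write $\xi=\xi_{\ell iJ_{\ell i}}$. Define
$$\psi_{\ell i}(a)=b_{\ell i}\,\mathbf 1\{|\xi-1|\le\tfrac18\}\;8\Lambda\xi\,\varsigma(8\Lambda a\xi-4\Lambda),\qquad\Psi(a)=\int_0^a\mathbb E\,\psi_{\ell i}(a')\,da'.$$
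The functions $\psi_{\ell i}$ are i.i.d., take values in $[0,9\Lambda]$, and are $21\Lambda^2$-Lipschitz. The function $\Psi$ is deterministic.

Let $\chi$ be smooth and nondecreasing, with first and second derivatives $O(1)$, such that $\chi(r)=r$ for $r\le D+2$ and $\chi$ is constant for $r\ge D+3$. Put
$$V_i=2\mu+\frac1K\sum_\ell\Big[\chi(r(x_\ell))-P_\ell\big(1+(1+\mu)\Gamma_1(\tau_\ell)\tau_\ell\big)\Big]-\sum_\ell\Big[\Psi(a_\ell)+\tfrac12h_{\ell i}\Big].$$
Then $V_i\ge\mu-9\Lambda-3\ge3\Lambda$. The logits are
$$f_{ij}=\begin{cases}\sum_\ell(8\Lambda a_\ell\xi_{\ell ij}+h_{\ell i})-4\Lambda&j\text{ ordinary},\\0&j\text{ blank},\\-V_i&j\text{ positive}.\end{cases}$$
To realize them, embed the three kinds of document as $(X_j/\sqrt d,1,0)/\sqrt2$, as $0$, and as $(0,0,1)$. Embed the queries as
$$\phi_Q(q_i;\theta)=\frac1\beta\Big(\frac{8\sqrt2\,\Lambda}{\gamma\sqrt d}\sum_\ell a_\ell Y_{\ell i},\ \ \sqrt2\Big(\sum_\ell h_{\ell i}-4\Lambda\Big),\ \ -V_i\Big).$$

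### 8.2 Stationarity Requires Every Level

**Lemma 8.** *With probability at least $9/10$, the instance has the regularity properties stated in Theorem 5, and $\|\nabla\mathcal L(\theta)\|\ge1/(20K)$ whenever $\|\theta\|\le D$ and $\min_\ell\tau_\ell<1/2$.*

*Proof.* Consider the event that, for all $\ell,i,j$,
$$\big|\xi_{\ell ij}-b_{\ell i}\mathbf 1\{j=J_{\ell i}\}\big|\le\frac18,\qquad\sup_{a\in[0,1]}\Big|\frac1n\sum_{i'}\psi_{\ell i'}(a)-\Psi'(a)\Big|\le\frac{30\Lambda^2}K.\tag{6}$$
By Hoeffding's inequality, each inequality of the first kind fails with probability at most $2e^{-\gamma^2d/128}=2m^{-4}$. For the second kind, use a grid of spacing $1/K$. At a grid point, the deviation exceeds $9\Lambda^{3/2}/K$ with probability at most $2m^{-2}$. Passing to the nearest grid point adds at most $21\Lambda^2/K$. By a union bound, (6) holds with probability at least $9/10$. We assume it from now on.

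*Regularity.* For any unit vector $\nu$, the function $\nu\cdot\pi$ has gradient and Hessian $O(1)$, uniformly in $n$. Each factor $\varphi_\ell$ of a gate therefore takes values in $[0,1]$ and has Hessian $O(1)$. This implies $\|\nabla\varphi_\ell\|^2=O(1-\varphi_\ell)$.

Different factors depend on different blocks. Moreover,
$$\sum_\ell(1-\varphi_\ell)\prod_{\ell'\ne\ell}\varphi_{\ell'}\le1,\qquad\sum_{\ell<\ell'}(1-\varphi_\ell)(1-\varphi_{\ell'})\prod_{\ell''\ne\ell,\ell'}\varphi_{\ell''}\le1,$$
because these are the probabilities of exactly one and exactly two failures among independent trials. The first inequality bounds the gradient of the product. The second bounds the Frobenius norm of the off-diagonal blocks of its Hessian. The diagonal blocks have norm $O(1)$. So $P_\ell$, $a_\ell$ and $h_{\ell i}$ have gradients and Hessians $O(1)$.

Since at most one level is active, every logit has gradient and Hessian $O(\Lambda^2)$. The identity
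$$\nabla^2\mathcal L_i=\mathbb E_{J\sim p_i}\nabla^2f_{iJ}+\operatorname{Cov}_{J\sim p_i}(\nabla f_{iJ})-\nabla^2f_{iy_i}$$
gives $S=O(\Lambda^4)$. Also $\mathcal L\ge0$ and $\mathcal L(0)=O(\Lambda^2)$. A fixed $\beta=O(\sqrt{d\Lambda}+\Lambda^2+D)$ makes the embeddings $1$-Lipschitz and of norm at most one.

*The gradient.* Fix a query $i$. Apart from the blank document and its match at the active level, if there is one, every document has logit at most $2-3\Lambda$. The exponentials of these logits sum to $O(m^{-2})$. So a match $J$ at the active level $\ell$ has $p_{iJ}=\varsigma(f_{iJ})+O(m^{-2})$.

If $a_\ell<1$, then $h_{\ell i}$ vanishes locally, and $\varsigma(f_{iJ})\nabla f_{iJ}=\psi_{\ell i}(a_\ell)\nabla a_\ell$. If $a_\ell=1$, then $\nabla f_{iJ}=\nabla h_{\ell i}$ and $f_{iJ}\ge3\Lambda-2$. In all cases,
$$\nabla\mathcal L_i=\nabla V_i+\sum_\ell\big(\psi_{\ell i}(a_\ell)\nabla a_\ell+b_{\ell i}\nabla h_{\ell i}\big)+O(\Lambda^2m^{-2}).$$
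Now average over $i$, using $\frac1n\sum_i(b_{\ell i}-\frac12)h_{\ell i}=-\frac1KP_\ell(1-\Gamma_1(\tau_\ell))\tau_\ell$. For $\|\theta\|\le D$ we obtain
$$K\nabla\mathcal L=\nabla\sum_\ell\Big[r(x_\ell)-P_\ell\big(1+\tau_\ell+\mu\Gamma_1(\tau_\ell)\tau_\ell\big)\Big]+\sum_\ell\kappa_\ell\nabla a_\ell+E,\tag{7}$$
where $|\kappa_\ell|\le30\Lambda^2$ by (6), and $\|E\|\le1/20$.

Let $\ell$ be the first level with $\tau_\ell<1/2$, so that $P_\ell=1$. Apart from $E$, block $\ell$ of (7) has the form $z=\pi(x_\ell)-\omega\nabla_{x_\ell}\tau_\ell$. We claim that $\omega\ge1$. There are four contributions to $\omega$.

- The term $\tau_\ell$ contributes $1$.
- Later levels contribute nonnegatively, because their gates $P_{\ell'}$ increase with $\tau_\ell$ and multiply nonnegative quantities.
- The term $\mu\Gamma_1(\tau_\ell)\tau_\ell$ contributes nonnegatively, and contributes $\mu$ when $\tau_\ell\ge0.2$.
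- The terms with $\kappa$ contribute only when $0.2<\tau_\ell<0.4$, and then by at most $20\cdot30\Lambda^2=\mu$ in absolute value.

This proves the claim. Dropping the index $\ell$, we have $z=\pi-\alpha(\nu-\tau\pi)$ with $\alpha=\omega/r\ge1/r$. Since $\|\pi\|^2=1-r^{-2}$,
$$z\cdot\nu=\tau-\alpha(1-\tau^2),\qquad z\cdot\pi=1-(1+\alpha\tau)/r^2.$$

Suppose $\|z\|<0.1$. If $\tau\le0$, the second identity gives $z\cdot\pi\ge\|\pi\|^2$, so $\|\pi\|<0.1$. The first then gives $z\cdot\nu<-0.9$, a contradiction. If $0<\tau<1/2$, the first identity gives $1/r\le\alpha<0.8$. The second then gives $z\cdot\pi>1-1.4\cdot0.64>0.1$, again a contradiction. Hence $\|z\|\ge0.1$, and (7) proves the lemma. $\square$

### 8.3 Each Level Takes Many Sweeps

The next lemma says that a protocol cannot notice a weak correlation unless it reveals something about one code or a great deal about the other.

**Lemma 9.** *Alice and Bob hold independent finite inputs. Alice's input includes a uniform $Y\in\{\pm1\}^d$, and Bob's includes a uniform $X\in\{\pm1\}^d$. Let $\Pi$ be the transcript of a deterministic protocol. If the joint law of the inputs is reweighted by $\prod_{q=1}^d(1+\gamma X_qY_q)$, then the joint law of $\Pi$ and Alice's input changes in total variation by at most*
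$$\sqrt{I(\Pi;X)}+\gamma\sqrt{I(\Pi;Y)},$$
*where both informations are computed before reweighting.*

*Proof.* Densities and inner products are taken with respect to the uniform law $U$. Let $\mathcal N$ be the self-adjoint Markov operator with kernel $\prod_q(1+\gamma x_qy_q)$. We use the strong data processing inequality [1]
$$\mathrm{KL}(\mathcal N\varphi\,\|\,U)\le\gamma^2\,\mathrm{KL}(\varphi\,\|\,U).\tag{8}$$
For completeness, let $Z$ have density $\varphi$. The chain rule gives $\mathrm{KL}(\varphi\|U)=\sum_q\mathbb E\,\Phi(\mathbb E[Z_q\mid Z_{<q}])$, where $\Phi(x)=\sum_{a\ge1}\frac{x^{2a}}{2a(2a-1)}$. The noisy copy $Z'$ satisfies $\mathbb E[Z'_q\mid Z'_{<q}]=\gamma\,\mathbb E\big[\mathbb E[Z_q\mid Z_{<q}]\mid Z'_{<q}\big]$. Now (8) follows from the convexity of $\Phi$ and the bound $\Phi(\gamma x)\le\gamma^2\Phi(x)$.

The inputs that produce a given transcript form a product set, so the two inputs remain independent given $\Pi$. Let $\varphi_X$ and $\varphi_Y$ be the conditional densities of $X$ and $Y$. Reweighting multiplies the law of Alice's view by $(\mathcal N\varphi_X)(Y)$. The total variation distance is therefore
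$$\mathbb E\langle\varphi_Y,(1-\mathcal N\varphi_X)_+\rangle\le\mathbb E\langle\mathcal N\varphi_Y,(1-\varphi_X)_+\rangle\le\mathbb E\big[\mathrm{TV}(\varphi_X,U)+\mathrm{TV}(\mathcal N\varphi_Y,U)\big].$$
The first step uses Jensen's inequality and self-adjointness. The second uses $0\le(1-\varphi_X)_+\le1$. Pinsker's inequality, (8) and Jensen's inequality finish the proof. $\square$

Fix the algorithm's random string. A *probe* is the parameter point of a pair evaluation, or the output. A point *passes level $\ell$* if $\tau_{\ell'}\ge1/10$ for all $\ell'\le\ell$. Let $t_\ell$ be the moment at which the first such probe is issued, before it is answered, and let $t_0$ be the start.

Put $R_0=\lfloor2R/K\rfloor+1$. Level $\ell$ is *fast* if $t_\ell$ is finite and fewer than $R_0$ sweeps are completed between $t_{\ell-1}$ and $t_\ell$.

**Lemma 10.** *Over the unconditioned random instance, each level is fast with probability at most $1/10$.*

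*Proof.* **Truncation.** Fix $\ell$, and modify the query encoder by replacing $\tau_{\ell'}$ with $0$ for all $\ell'\ge\ell$. The modified encoder depends only on the bits of levels below $\ell$ and the codes of levels up to $\ell$. It agrees with the true encoder near any point that does not pass level $\ell$. Near a point that does not pass level $\ell-1$, it does not depend on the codes $Y_{\ell i}$ either.

Run the algorithm with the modified encoder, stopping it once $R_0$ sweeps have been completed after $t_{\ell-1}$. Let $\mathcal P$ be the list of probes in this run. The true and modified runs agree until $t_\ell$. So if level $\ell$ is fast, then $\mathcal P$ contains a point with $\tau_\ell\ge1/10$. We will show that $\mathcal P$ carries little information about $b_\ell=(b_{\ell i})_i$.

**A protocol for each segment.** Divide the ordinary documents into $W$ segments of $W$ consecutive documents. For a segment $\mathcal S$, give Bob the codes $(X_j)_{j\in\mathcal S}$. Give Alice the other document codes and the data that define the modified encoder.

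Alice simulates the run. When it is about to refresh the first document of $\mathcal S$, she sends the state to Bob, who performs the $W$ refreshes and returns the state. Bob aborts if a probe is issued during his part. Alice aborts if a pair evaluation names a document in $\mathcal S$. Otherwise she announces the end of the run, and she knows $\mathcal P$.

The transcript $\Pi$ has $O((R+1)s)$ bits. The part sent before $t_{\ell-1}$ does not depend on the codes $Y_{\ell i}$, and the rest has $O(R_0s)$ bits.

Call $\mathcal S$ *clean* if it contains no match. At most $K^3$ segments are not clean. In any run, each probe causes an abort for at most two segments. So a uniformly random segment is unclean or aborts with probability at most
$$\eta=(K^3+2T+2)/W.$$

Let $\mathcal C_{\mathcal S}$ consist of all the bits, the locations of all matches, and all codes except
$$(X_j)_{j\in\mathcal S}\quad\text{and}\quad(Y_{\ell i})_{i:\,b_{\ell i}=0}.$$
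Fix a value of $\mathcal C_{\mathcal S}$ for which $\mathcal S$ is clean, and write $I_{\mathcal S}$ for mutual information under this conditioning. The excepted codes are then independent and uniform. The chain rule gives
$$\sum_{j\in\mathcal S}I_{\mathcal S}(\Pi;X_j)=O((R+1)s),\qquad\sum_{i:\,b_{\ell i}=0}I_{\mathcal S}(\Pi;Y_{\ell i})=O(R_0s).\tag{9}$$
The second bound holds because the first part of the transcript is independent of the codes in that sum.

**Changing one bit.** Let $\delta_i$ be the total variation distance between the laws of $(\mathcal P,(b_{\ell i'})_{i'\ne i})$ given $b_{\ell i}=0$ and given $b_{\ell i}=1$.

Start from the case $b_{\ell i}=0$. Then $j=J_{\ell i}$ is uniform and independent of everything else. Let $\mathcal S$ be its segment, and condition on $j$ and $\mathcal C_{\mathcal S}$. If $\mathcal S$ is clean, switching to $b_{\ell i}=1$ reweights the excepted codes exactly as in Lemma 9, with $X=X_j$ and $Y=Y_{\ell i}$. The protocol is unchanged, because the modified encoder does not use $b_\ell$.

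If Alice's views in the two cases agree and show no abort, then the lists $\mathcal P$ agree. Hence
$$\delta_i\le\eta+\mathbb E\Big[\mathbf 1\{\mathcal S\text{ clean}\}\Big(\sqrt{I_{\mathcal S}(\Pi;X_j)}+\gamma\sqrt{I_{\mathcal S}(\Pi;Y_{\ell i})}\Big)\ \Big|\ b_{\ell i}=0\Big].$$
In this expression we may take $j$ to be a fresh uniform index, the same for every $i$. We may also replace the conditioning by the factor $2\cdot\mathbf 1\{b_{\ell i}=0\}$. Averaging over $i$ and applying Cauchy–Schwarz to (9) gives
$$\bar\delta:=\frac1n\sum_i\delta_i\le\eta+O\Big(\sqrt{\frac{(R+1)s}W}\Big)+O\Big(\sqrt{\frac{\gamma^2R_0s}n}\Big).$$
By (4), we have $(R+1)s\le K^3d$ and $\gamma^2R_0s/n\le1024/C$. Also $W\ge\frac12\sqrt C\,(T+K^3d)$. So $\bar\delta\le10^{-4}$ for large $C$.

**Finding the direction.** If the two conditional laws of an observation given a fair bit are at distance $\delta$, the observation has at most $\delta\log2$ information about the bit. Since the bits are independent,
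$$I(b_\ell;\mathcal P)\le\sum_iI\big(b_{\ell i};\mathcal P,(b_{\ell i'})_{i'\ne i}\big)\le n\bar\delta.$$

Let $\mathcal H$ be the event that $\mathcal P$ contains a point with $\tau_\ell\ge1/10$. If $b_\ell$ and $\mathcal P$ were independent, Hoeffding's inequality would bound its probability by $(T+1)e^{-n/200}\le e^{-n/400}$. Applying data processing to the indicator of $\mathcal H$ therefore gives
$$\Pr(\mathcal H)\cdot\frac n{400}\le n\bar\delta+\log2.$$
Since $n\ge C$, we conclude that $\Pr(\mathcal H)\le1/10$. $\square$

We can now finish the lower bound.

*Proof of Theorem 5.* Suppose the output passes level $K$. Then every $t_\ell$ is finite, and at most $R/R_0<K/2$ levels fail to be fast. By Lemma 10 and Markov's inequality, this has probability at most $1/5$. The bound holds for every random string, so it also holds on average over the string.

Conditioned on the event of Lemma 8, the probability is at most $2/9$. So some instance in that event makes it at most $2/9$ over the random string alone. On this instance, an output that does not pass level $K$ has gradient norm at least $1/(20K)$. $\square$

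## 9 Proof of Corollary 6

*Proof.* If (4) holds, Theorem 5 gives an instance with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge50\epsilon^2$. So a successful algorithm with $s=\tilde O(cd)$ has $R+K=\tilde\Omega(K^3/c)$. For $c\le K^2/\mathrm{polylog}\,K$, this implies $R=\tilde\Omega(K^3/c)$.

Conversely, Algorithm 1 uses $\tilde O(K^4)$ pair evaluations and $\tilde O(K^3/c)$ sweeps. Its output has norm $\tilde O(K)\le D$. The conditions on $c$ imply $d\ge K$, so it stores $\tilde O(cd+K^3+cK)=\tilde O(cd)$ numbers.

It remains to bound their precision. Store all numbers to absolute accuracy $\zeta$, keeping partition functions through their logarithms. Round each coordinate of each update toward zero, which preserves the bound on step length. All magnitudes and the number of operations are polynomial in $K$. So each sampling distribution is within $\zeta K^{O(1)}$ of the intended one in total variation.

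Except with probability $\zeta K^{O(1)}$, the run can therefore be coupled to one that samples exactly at the same rounded iterates. In that run, rounding adds $\zeta K^{O(1)}$ to each $\|e_t\|$ and to the right side of (5). Since $\|\nabla\mathcal L\|\le2G$ everywhere, the bound $10\epsilon^2$ increases by at most $\zeta K^{O(1)}$. A sufficiently small inverse polynomial $\zeta$ makes this at most $\epsilon^2$, so $O(\log K)$ bits per number suffice. $\square$
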